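# Limits of Local Critics in Multi-agent Consensus Differential Games: Nash Ratio Bounds for Single Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how close policies built from local value functions $V_i(e_i)$, as in fuzzy adaptive dynamic programming (FADP), can come to a Nash equilibrium of the leader-based consensus game. Closeness is measured by the Nash ratio, the largest factor by which one agent can cut its cost by deviating. We treat $N$ scalar single integrators on weighted strongly connected digraphs, with static $C^2$ critics. Let $w$ be the relative weight of the neighbors' controls in the costs. First, explicit quadratic critics achieve ratio at most $2(1+2w)$ on undirected graphs and $(2+N/5)(1+2w)$ in general. The constant 2 cannot be lowered. Next, we construct games with arbitrarily small $w$ in which every choice of critics, even a centrally tuned one, has ratio $\Omega(N^{4/9})$. Finally, for even $N$, every label-free design rule that reads the model within $r$ hops has worst-case ratio $\Omega(N/(r+1)+\sqrt N)$. Thus the linear upper bound has the optimal order for each fixed $r$.

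**Index Terms.** Consensus problem, multi-agent differential game, approximate Nash equilibrium, fuzzy adaptive dynamic programming, lower bound.

## I. Introduction

In a differential graphical game [2], each agent follows a leader while minimizing a cost built from its local consensus error $e_i$ and nearby controls. Zhang, Zhang, Yang and Luo [1] proposed to solve this game by FADP. Each agent represents its value as a function $V_i(e_i)$, approximates it by a generalized fuzzy hyperbolic model (GFHM), and computes its control from the gradient. Theorem 2 of [1] asserts that policy iteration reaches a Nash equilibrium when each $R_{ii}$ is large and each $R_{jj}^{-1}R_{ij}$ is small.

It was later recognized that the coupled Hamilton-Jacobi equations need not have a solution of this local form [4], [5]; see also the discussion in [8]. The remedies include information from extended neighbors [3], minmax and other solution concepts [4], [7], and modified costs [5], [6]. However, the failure of exact equilibrium does not say how much an agent loses. FADP is an approximation method, and a near-equilibrium would be enough to justify it. Approximate equilibria with limited information are known for mean field games [9] and for stochastic games on sparse graphs [10]. We know of no corresponding bounds for the critics of [1].

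Here we bound this loss for the simplest agents allowed in [1]. Our main idea is that a long directed ring carries a weakly damped wave. Local feedback passes the wave on, while one deviating agent could avoid most of its cost. Retuning the gains to remove the wave creates a profitable deviation elsewhere.

Three ideas are borrowed. The frequency-domain comparison with a clairvoyant controller comes from competitive control [11]. Judging design rules with limited model information by a worst-case ratio is due to [12], [13]. Our phase estimate adapts the invariant polygon method of Dmitriev and Dynkin [14].

For scalar single integrators and static $C^2$ critics, our contributions are the following.

1. The best worst-case Nash ratio on undirected graphs is exactly 2 in the limit of weak cost coupling (Theorems 1 and 4).
2. On weighted digraphs, no choice of critics guarantees a ratio below $cN^{4/9}$ (Theorem 2). This covers any number of fuzzy rules and any training method.
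3. For label-free design rules of fixed radius, even $N$ and $w\le1$, the best worst-case ratio is $\Theta(N)$ (Theorems 1 and 3).

Section II defines the problem, and Section III describes the effect of a deviation. Section IV proves the upper bounds. Section V analyzes the ring, which Section VI uses for the lower bounds. Section VII gives a three-node example.

## II. Preliminaries

Throughout, $\|\cdot\|$ is the norm of $L^2(0,\infty)$ and $\partial=d/dt$. Outside the Appendix, $c$ and $C$ are positive absolute constants that may change from line to line.

### A. Graph and Game

We take $f=0$ and $g_i=1$ in the model of [1], with scalar states. The leader is then constant, and we place it at the origin. With edge weights $a_{ij}\ge0$, $a_{ii}=0$, pinning gains $b_i\ge0$ and neighbor sets $N_i=\{j:a_{ij}>0\}$,

$$\dot x_i=u_i,\qquad e_i=\sum_{j\in N_i}a_{ij}(x_i-x_j)+b_ix_i,$$

$$J_i=Q_{ii}\|e_i\|^2+R_{ii}\|u_i\|^2+\sum_{j\in N_i}R_{ij}\|u_j\|^2 .$$

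A game is *standard* if it meets the assumptions of [1]: the digraph is strongly connected, some $b_i$ is positive, and all the displayed cost weights are positive. Put

$$m_i=b_i+\sum_ja_{ij},\qquad w=\max_i\sum_{j\in N_i}R_{ij}/R_{ii}.$$

### B. Local Critics and the Nash Ratio

**Definition 1 (Local Profile).** A local profile consists of the policies

$$u_i=-\frac{m_i}{2R_{ii}}V_i'(e_i),$$

where each critic $V_i$ is $C^2$ near zero. It is *admissible* if $x=0$ is a locally asymptotically stable equilibrium and the costs are finite near it.

This is the control law of [1]. Every GFHM critic with fixed weights is analytic, so it is included.

**Definition 2 (Nash Ratio).** Let agent $i$ use an arbitrary control $\tilde u_i$ while the others keep their feedback laws, and let $\tilde J_i$ be its resulting cost. The Nash ratio of an admissible profile is the infimum of the numbers $\rho\ge1$ such that

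$$J_i\le\rho\,\tilde J_i$$

for all $i$, all deviations and all initial states in some neighborhood of zero. An inadmissible profile has ratio $\infty$.

A Nash equilibrium has ratio 1. For linear policies, the inequality extends to all initial states by scaling.

**Problem 1.** Determine how small the Nash ratio of a local profile can be made.

## III. Consensus Error Dynamics under a Deviation

### A. Reduction to Linear Profiles

Define

$$p_{ij}=\frac{a_{ij}}{m_i},\quad y_i=\sum_jp_{ij}x_j,\quad \varepsilon_i=x_i-y_i,\quad \sigma_i^2=\frac{R_{ii}}{Q_{ii}m_i^2},\quad\gamma_{ij}=\frac{R_{ij}}{Q_{ii}m_i^2}.$$

Up to a positive factor, which does not affect the ratio,

$$J_i=\|\varepsilon_i\|^2+\sigma_i^2\|u_i\|^2+\sum_j\gamma_{ij}\|u_j\|^2 .$$

A *normalized game* is any triple $(P,\sigma,\gamma)$ in which $P=[p_{ij}]$ is nonnegative with zero diagonal and spectral radius below one, $\sigma_i>0$ and $\gamma_{ij}\ge0$. Reducible $P$ and $\gamma=0$ are allowed, because they occur as limits of standard games. When the row sums of $P$ are at most one, the triple is realized by

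$$Q_{ii}=R_{ii}=1,\quad a_{ij}=\frac{p_{ij}}{\sigma_i},\quad b_i=\frac{1-\sum_jp_{ij}}{\sigma_i},\quad R_{ij}=\frac{\gamma_{ij}}{\sigma_i^2}.\tag{1}$$

A local profile has the form $u_i=-\kappa_i(\varepsilon_i)$ with $\kappa_i\in C^1$. A *linear profile* is

$$\tau_i\dot x_i=y_i-x_i,\qquad\tau_i>0 .$$

**Lemma 1.** Linear profiles are exponentially stable. Moreover:

(I) If a local profile has finite ratio $\rho$, then every $\kappa_i'(0)$ is positive, and the linear profile $\tau_i=1/\kappa_i'(0)$ has ratio at most $\rho$.

(II) Let normalized games $\Gamma_\nu$ converge to a normalized game $\Gamma$, and let them have linear profiles of ratio at most $\rho$. Then a subsequence of these profiles converges to a linear profile whose ratio in $\Gamma$ is at most $\rho$.

The proof is in the Appendix.

### B. The Deviation Identity

Fix a linear profile and an agent $i$. For $\operatorname{Re}z\ge0$, define $v_j=v_j(z)$ by

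$$v_i=1,\qquad(1+\tau_jz)v_j=\sum_lp_{jl}v_l\quad(j\ne i).\tag{2}$$

Set

$$G_i=\sum_lp_{il}v_l,\qquad D_i=1+\tau_iz-G_i,\qquad \Phi_i=(\tau_i^2+\sigma_i^2)\,\frac{|z|^2+|1-G_i|^2/\sigma_i^2}{|D_i|^2}.$$

Since $|1+\tau_jz|\ge1$, the matrix $\operatorname{diag}(1+\tau_jz)-P$ and its principal submatrices are invertible. Hence $v$ is well defined and $D_i\ne0$.

Let $U_j,\tilde U_j,\tilde E_i$ be the Laplace transforms of $u_j,\tilde u_j,\tilde\varepsilon_i$. We allow complex trajectories, since a quadratic cost is the sum of the costs of the real and imaginary parts. Because $\varepsilon_i=-\tau_iu_i$, the Cauchy-Schwarz inequality gives

$$J_i\ge(\tau_i^2+\sigma_i^2)\|u_i\|^2\ge2\operatorname{Re}z\,(\tau_i^2+\sigma_i^2)|U_i(z)|^2.\tag{3}$$

**Definition 3.** A *mode space* $\mathcal K$ is a nonzero finite-dimensional space of exponentially decaying functions that is closed under $\partial$. It is *available* to agent $i$ if every pair in $\mathcal K\times\mathcal K$ equals $(\tilde x_i,\tilde y_i)$ for some initial state and some deviation of $i$. For $\operatorname{Re}z>0$, with $\hat\phi$ the Laplace transform of $\phi$, put

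$$\theta_{\mathcal K}(z)=\max_{0\ne\phi\in\mathcal K}\frac{2\operatorname{Re}z\,|\hat\phi(z)|^2}{\|\phi\|^2}\le1 .$$

If $\mathcal K$ is spanned by $e^{\lambda t}$, then $\theta_{\mathcal K}(-\bar\lambda)=1$. If $\mathcal K=\ker\prod_l(1+\tau_l\partial)$, then

$$1-\theta_{\mathcal K}(z)=\prod_l\Big(1-\frac{4\tau_l\operatorname{Re}z}{|1+\tau_lz|^2}\Big).\tag{4}$$

Indeed, the Takenaka-Malmquist functions $\frac{\sqrt{2\tau_l}}{1+\tau_lz}\prod_{k<l}\frac{1-\tau_kz}{1+\tau_kz}$ are the transforms of an orthonormal basis of $\mathcal K$ [15]. The sum of their squared moduli, multiplied by $2\operatorname{Re}z$, telescopes.

**Lemma 2.** Let a linear profile have ratio $\rho$.

(I) Every deviation of agent $i$ with finite cost satisfies

$$U_i=\frac{(1-G_i)\tilde U_i-z\tilde E_i}{D_i},\qquad U_j-\tilde U_j=v_j(U_i-\tilde U_i).\tag{5}$$

(II) If $\gamma=0$ and $\mathcal K$ is available to $i$, then $\rho\ge\theta_{\mathcal K}(z)\Phi_i(z)$ for $\operatorname{Re}z>0$.

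(III) If $\gamma=0$ and $i$ lies on no directed cycle, then $\tau_i/\sigma_i+\sigma_i/\tau_i\le2\rho$.

*Proof.* The difference $\xi=\tilde x-x$ starts at zero. It obeys the closed-loop equations with the extra input $\tau_i\tilde u_i+\tilde\varepsilon_i$ at node $i$. Therefore

$$\hat\xi_j=v_j\hat\xi_i,\qquad D_i\hat\xi_i=\tau_i\tilde U_i+\tilde E_i,\qquad \tilde U_j-U_j=z\hat\xi_j,$$

which proves (I).

For (II), $\partial$ is invertible on $\mathcal K$, so $(\tilde u_i,\tilde\varepsilon_i)$ can be any pair in $\mathcal K\times\mathcal K$. Take a maximizing $\phi$ and choose

$$\tilde u_i=\overline{(1-G_i(z))}\,\phi/\sigma_i^2,\qquad\tilde\varepsilon_i=-\bar z\phi .$$

With $Z=|z|^2+|1-G_i(z)|^2/\sigma_i^2$, we get $\tilde J_i=Z\|\phi\|^2$ and $U_i(z)=Z\hat\phi(z)/D_i(z)$. Now apply (3).

For (III), start with $x_i=1$ and all other states zero. Then $y_i\equiv0$ whatever agent $i$ does. Its cost is $(\tau_i^2+\sigma_i^2)/(2\tau_i)$, while the deviation $\tilde x_i=e^{-t/\sigma_i}$ costs $\sigma_i$. ∎

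## IV. Upper Bounds on the Nash Ratio

The following lemma limits the phase of the signal that returns to an agent through the network.

**Lemma 3.** Take a standard game, a linear profile and $\omega>0$. Then $\chi=1-G_i(\mathrm i\omega)$ satisfies

$$\operatorname{Im}\chi\ge-g|\chi|,$$

where $g=0$ if $a_{jl}=a_{lj}$ for all $j,l$, and $g=\exp(-9\pi^2/(8N))$ in general.

*Proof.* Applying (2) at an index $j\neq i$ that maximizes $|v_j|$ shows that $|v_j|<1$ for all $j\ne i$.

In the symmetric case, $\operatorname{diag}(m_j)(I-P)$ is symmetric. Its Hermitian form at $v$ equals $m_i\chi-\mathrm i\omega\sum_{j\ne i}m_j\tau_j|v_j|^2$. This number is real, so $\operatorname{Im}\chi\ge0$.

In general, put

$$h(\vartheta)=\max\{0,\ \operatorname{Re}(v_1e^{\mathrm i\vartheta}),\dots,\operatorname{Re}(v_Ne^{\mathrm i\vartheta})\}.$$

Then $h(0)=h(2\pi)=1$. Let $\vartheta_*$ be the first point of $[3\pi/2,2\pi]$ at which $h(\vartheta)=\cos\vartheta$.

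Suppose that $v_j$ attains a positive maximum at some $\vartheta\in[0,\vartheta_*)$. We claim that $\operatorname{Im}(v_je^{\mathrm i\vartheta})\ge0$. For $j=i$, the choice of $\vartheta_*$ forces $\vartheta<\pi/2$. For $j\ne i$, equation (2) gives

$$h(\vartheta)-\omega\tau_j\operatorname{Im}(v_je^{\mathrm i\vartheta})=\sum_lp_{jl}\operatorname{Re}(v_le^{\mathrm i\vartheta})\le h(\vartheta).$$

This proves the claim. The maximal term is therefore $|v_j|\cos\psi$ with $\psi=\vartheta+\arg v_j\in[0,\pi/2)$ modulo $2\pi$, and $h$ is nonincreasing on $[0,\vartheta_*]$.

Assume $h(\vartheta_*)>0$. By convexity, the directions in which a given $v_j$ attains a positive maximum form an arc. For $j\ne i$ this arc avoids $\vartheta=0$. For $j=i$ it meets $[0,\vartheta_*)$ only within $[0,\pi/2)$. So $[0,\vartheta_*)$ splits into at most $N$ intervals, each with a fixed maximizer. Across an interval of length $\ell$, the function $h$ is multiplied by

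$$\cos(\psi+\ell)/\cos\psi\le\cos\ell\le e^{-\ell^2/2}.$$

The lengths sum to $\vartheta_*$, so

$$\cos\vartheta_*=h(\vartheta_*)\le e^{-\vartheta_*^2/(2N)}\le g .$$

This bound also holds when $h(\vartheta_*)=0$.

Finally, $G_i$ lies in the convex hull of $0$ and the $v_l$. Hence $\operatorname{Re}\chi\ge0$ and $\operatorname{Re}(\chi e^{\mathrm i\vartheta_*})\ge0$. If $\chi\neq0$ has argument $-\alpha$ with $0<\alpha\le\pi/2$, it follows that $\alpha\le\vartheta_*-3\pi/2$. Thus $\sin\alpha\le\cos\vartheta_*\le g$. ∎

**Theorem 1.** In any standard game, use the critics $V_i(e_i)=\sqrt{Q_{ii}R_{ii}}\,e_i^2/m_i$. Then:

(I) If the edge weights are symmetric, the Nash ratio is at most $2(1+2w)$.

(II) In general, the Nash ratio is at most $(2+N/5)(1+2w)$.

*Proof.* These critics give the linear profile $\tau_i=\sigma_i$. For $z=\mathrm i\omega$ with $\omega>0$, Lemma 3 gives

$$|D_i|^2=\sigma_i^2\omega^2+|\chi|^2+2\sigma_i\omega\operatorname{Im}\chi\ge(1-g)(\sigma_i^2\omega^2+|\chi|^2).$$

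Hence $\Phi_i\le\bar\Phi:=2/(1-g)$. Negative frequencies follow by conjugation.

Write $\tilde J_i^0=\|\tilde\varepsilon_i\|^2+\sigma_i^2\|\tilde u_i\|^2$. From (5) we have $U_i-\tilde U_i=-z(\sigma_i\tilde U_i+\tilde E_i)/D_i$. Applying the Cauchy-Schwarz and Plancherel relations to this formula and to (5) yields

$$\|\varepsilon_i\|^2+\sigma_i^2\|u_i\|^2\le\bar\Phi\tilde J_i^0,\qquad\sigma_i^2\|u_i-\tilde u_i\|^2\le\bar\Phi\tilde J_i^0 .$$

Since $|v_j|\le1$, we also have $\|u_j\|^2\le2\|\tilde u_j\|^2+2\|u_i-\tilde u_i\|^2$. Therefore

$$J_i\le(1+2w)\bar\Phi\tilde J_i^0+2\sum_j\gamma_{ij}\|\tilde u_j\|^2\le(1+2w)\bar\Phi\,\tilde J_i .$$

In case (I), $\bar\Phi=2$. In case (II), the inequality $1/(1-e^{-x})\le1+1/x$ gives $\bar\Phi\le2+16N/(9\pi^2)\le2+N/5$. ∎

## V. Resonance of a Directed Ring

Consider a normalized game with $\gamma=0$ that contains the ring

$$y_1=\beta x_n+(1-\beta)x_f,\qquad y_j=x_{j-1}\quad(2\le j\le n),$$

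where $\beta=e^{-1/n}$ and $\sigma_2=\dots=\sigma_n=1$. The parameter $\sigma_1$ is free. Node $f$ belongs to a subnetwork, called the *feeder*, that receives no edge from the ring. For a ring agent,

$$G_i(z)=\beta\prod_{j\le n,\ j\ne i}(1+\tau_jz)^{-1}.$$

Put

$$T=\sum_{j\le n}\tau_j,\quad S=\sum_{j\le n}\tau_j^2,\quad T'=T-\tau_1,\quad S'=S-\tau_1^2,\quad\eta=\frac S{T^2},\quad H_i=\frac{(\tau_i^2+\sigma_i^2)T}{\sigma_iS}.$$

We will often construct motions *backward*. The equation of agent $j$ reads $y_j=(1+\tau_j\partial)x_j$, so along a directed path the last state determines all earlier ones.

**Lemma 4.** Suppose that every function in a mode space $\mathcal K$ occurs as $x_f$ in some motion of the feeder. Suppose also that $1+\tau_j\partial$ is invertible on $\mathcal K$ for $2\le j\le n$. Then $\mathcal K$ is available to every ring agent.

*Proof.* Prescribe $\tilde x_i,\tilde y_i\in\mathcal K$. Obtain $x_{i+1},\dots,x_n$ by applying the inverse operators. If $i>1$, obtain $x_{i-1},\dots,x_1,y_1$ backward from $x_{i-1}=\tilde y_i$. If $i=1$, take $y_1=\tilde y_1$. The required input $x_f=(y_1-\beta x_n)/(1-\beta)$ lies in $\mathcal K$. ∎

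**Lemma 5.** Let a linear profile have ratio at most $\rho$, where $1\le\rho\le n/2400$.

(I) Each of $\tau_2,\dots,\tau_n$ is at most $3\sqrt\rho$, and all but at most one are at least $1/(2\sqrt\rho)$. Consequently,

$$\frac n{4\sqrt\rho}\le T'\le3\sqrt\rho\,n,\qquad S'\le3\sqrt\rho\,T'.$$

(II) Suppose also that $T'\ge600\sqrt\rho\,\sigma_1$. Then $\tau_1\le T'/200$, and the disc

$$\Delta=\{z:|Tz-2\pi\mathrm i|\le60\eta\}$$

contains a nonreal root of $\prod_{j\le n}(1+\tau_jz)=\beta$. If $z\in\Delta$, $\operatorname{Re}z>0$ and $\mathcal K$ is available to a ring agent $i$, then

$$\rho\ge10^{-5}\,\theta_{\mathcal K}(z)H_i^2.\tag{6}$$

*Proof.* For (I), keep the feeder at rest. We test two deviations of a ring agent $i$.

*Standing still.* Suppose $\tau_j\le\tau_i$ for another ring agent $j$, and let $\alpha=1/\tau_j$. Construct a motion backward from $\tilde y_i=e^{-\alpha t}$. The operator $1+\tau_j\partial$ annihilates this function, so the construction ends with $\tilde x_i\equiv0$. Thus $\tilde J_i=1/(2\alpha)$.

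By (5), $U_i(\alpha)=1/(2D_i(\alpha))$, and $0<D_i(\alpha)\le1+\tau_i\alpha\le2\tau_i\alpha$. So (3) gives $J_i\ge\sigma_i^2/(8\alpha\tau_i^2)$. Hence

$$\tau_i\ge\sigma_i/(2\sqrt\rho).\tag{7}$$

*Copying the input.* Put $T_i=T-\tau_i$. Let $\alpha$ be the smallest positive root of $\prod_{j\ne i}(1-\tau_j\alpha)=\beta$, the product being over the ring. All factors are positive there, so $\beta\le e^{-\alpha T_i}$ and $\alpha T_i\le1$. There is a motion with $\tilde x_i=\tilde y_i=e^{-\alpha t}$, and its cost is $\tilde J_i=\sigma_i^2\alpha/2$.

Since $1-G_i(\alpha)\ge1-1/(1+\alpha T_i)\ge\alpha T_i/2$, equation (5) gives

$$\tau_i|U_i(\alpha)|=\frac{\tau_i}2\cdot\frac{1-G_i(\alpha)}{\tau_i\alpha+1-G_i(\alpha)}\ge\frac{\tau_iT_i}{2(2\tau_i+T_i)}\ge\frac{\min(\tau_i,T_i)}6 .$$

By (3),

$$\min(\tau_i,T_i)\le3\sqrt\rho\,\sigma_i.\tag{8}$$

Inequality (7) applies to all ring agents except possibly one. Hence, for every $i$,

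$$T_i\ge\frac{n-3}{2\sqrt\rho}\ge\frac n{4\sqrt\rho}>3\sqrt\rho .$$

Together with (8), this proves (I).

For (II), inequality (8) now gives $\tau_1\le3\sqrt\rho\,\sigma_1\le T'/200$. For $j\ge2$, part (I) gives $\tau_j\le12\rho T'/n\le T'/200$. Thus $1/n\le\eta\le1/200$.

On $\Delta$ we have $5\le|Tz|\le7$ and $|\tau_jz|<1/2$. Using $|\log(1+\zeta)-\zeta|\le|\zeta|^2$ for $|\zeta|\le1/2$, we obtain

$$\beta^{-1}\prod_{j\le n}(1+\tau_jz)=\exp\big(Tz-2\pi\mathrm i+\varrho(z)\big),$$

where $\varrho$ is analytic and $|\varrho|\le49\eta+1/n\le50\eta$. By Rouché's theorem, the exponent vanishes somewhere in $\Delta$. This gives the root, which is nonreal because $\Delta$ does not meet the real axis.

The same formula shows that, on $\Delta$,

$$|D_i|=|1+\tau_iz|\,\Big|1-\beta\prod_{j\le n}(1+\tau_jz)^{-1}\Big|\le\tfrac32(e^{110\eta}-1)\le330\eta .$$

Hence $|z/D_i|\ge T/(66S)$. Also $|1-G_i|^2\ge\frac12\tau_i^2|z|^2-|D_i|^2$ and $\tau_i^2\le9\rho\sigma_i^2$. Therefore

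$$\Phi_i\ge\frac{(\tau_i^2+\sigma_i^2)^2|z|^2}{2\sigma_i^2|D_i|^2}-\Big(1+\frac{\tau_i^2}{\sigma_i^2}\Big)\ge\frac{H_i^2}{8712}-10\rho .$$

Lemma 2(II) and $\theta_{\mathcal K}\le1$ give $11\rho\ge\theta_{\mathcal K}H_i^2/8712$, which implies (6). ∎

## VI. Lower Bounds on the Nash Ratio

### A. Arbitrarily Tuned Critics

**Theorem 2.** There is an absolute constant $c>0$ with the following property. For all sufficiently large $N$ and every $\delta>0$, there is a standard game with $N$ agents, $Q_{ii}=R_{ii}=1$ and $w\le\delta$, in which every local profile has Nash ratio at least $cN^{4/9}$.

*Proof.* Put $n=\lfloor N/3\rfloor$ and $K=n^{2/9}$. Use the ring of Section V with $\sigma_1=K^{5/2}$.

The feeder is a directed path of $N-n$ nodes ending at $f$. Its first node has $y=0$, and for every other node $y$ is the state of its predecessor. The first $n$ nodes have $\sigma_l=K^4$, and the others have $\sigma_l=K^{11/2}$. We call these two parts the *segments*.

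We first show that every linear profile of this game has ratio $\rho\ge cK^2$. We may assume $\rho\le K^2/2400$.

**Step 1: Most feeder gains are close to their nominal values.** By Lemma 2(III), the time constants of each segment occupy at most $2\log_2(2\rho)+2$ dyadic intervals.

Suppose that a feeder node $l$ has an upstream node $k$ whose time constant lies in the same dyadic interval. The span of $e^{-t/\tau_k}$ is available to $l$ by backward construction. At $z=1/\tau_k$ we have $G_l=0$ and $\tau_lz\in[1/2,2]$. Lemma 2(II) gives

$$\rho\ge\frac{(\tau_l^2+\sigma_l^2)(z^2+\sigma_l^{-2})}{(1+\tau_lz)^2}\ge\frac19\max\Big(\frac{\tau_l}{\sigma_l},\frac{\sigma_l}{\tau_l}\Big)^2 .$$

Call a feeder node *regular* if $\sigma_l/(3K)\le\tau_l\le3K\sigma_l$. Only the first node in each dyadic interval can fail to be regular. For large $n$, each segment therefore has at least $n/2$ regular nodes.

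**Step 2: The feeder excites the ring.** Lemma 5(II) applies because $n/\sigma_1=K^2\ge2400\rho$. Lemma 5 then gives

$$K^{7/2}/4\le T\le4K^{11/2},\qquad S'\le3KT.\tag{9}$$

Let $\mathcal K=\ker\prod_{l\text{ regular}}(1+\tau_l\partial)$. Backward construction realizes every function in $\mathcal K$ as $x_f$. Regular time constants are at least $K^3/3>3K$, so they differ from $\tau_2,\dots,\tau_n$. By Lemma 4, $\mathcal K$ is available to agent 1.

Take $z=(\eta+2\pi\mathrm i)/T\in\Delta$, and put

$$\Lambda=\sum_{l\text{ regular}}\min(\tau_l/T,\,T/\tau_l).$$

Since $|1+\tau_lz|\le8\max(1,\tau_l/T)$, formula (4) gives

$$\theta_{\mathcal K}(z)\ge1-e^{-\eta\Lambda/16}\ge c\min(1,\eta\Lambda).$$

By (6),

$$\rho\ge c\min(H_1^2,\ \eta H_1^2\Lambda).\tag{10}$$

**Step 3: Both terms in (10) are large.** By (9),

$$\mu:=\frac{\tau_1^2+\sigma_1^2}{\tau_1^2+S'}\ge\min\Big(1,\frac{\sigma_1^2}{S'}\Big)\ge\frac13\min\Big(1,\frac{K^4}T\Big).$$

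Hence

$$H_1=\mu T/\sigma_1\ge K/12,\qquad\eta H_1^2=\mu^2S/\sigma_1^2\ge\mu .$$

A segment with parameter $\sigma$ contributes at least $\frac16K^{7/2}\min(\sigma/T,T/\sigma)$ to $\Lambda$. There are two cases.

- If $T\le K^4$, the first segment gives $\Lambda\ge K^3/24$, and $\mu\ge1/3$.
- If $T>K^4$, the second segment gives $\Lambda\ge T/(96K^2)$, and $\mu\ge K^4/(3T)$.

In both cases $\mu\Lambda\ge cK^2$. Thus (10) yields $\rho\ge cK^2$.

**Step 4: Passing to a standard game.** Add an edge of normalized weight $1/\nu$ from node 1 to the first feeder node. Put $\gamma_{ij}=1/\nu$ on every edge, and realize the result by (1). For $\nu>1$ this game is standard. As $\nu\to\infty$, it converges to the game above and $w\to0$. By Lemma 1, for large $\nu$ every local profile has ratio at least half the bound just proved. Since $K^2=n^{4/9}$, the theorem follows. ∎

**Remark 1.** By Lemma 1(II), the bound holds throughout a neighborhood of the limit game. We may therefore fix the graph and decrease the $R_{ij}$ further. Multiplying all control weights by a common factor only rescales time. So the bound persists when $R_{ii}$ is arbitrarily large and $R_{jj}^{-1}R_{ij}$ is arbitrarily small, which are the hypotheses of [1, Theorem 2]. These hypotheses do not ensure that $C^2$ local critics can reach even a constant-factor equilibrium.

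### B. Critics Designed from Local Model Information

**Definition 4 (Design Rule).** A design rule of radius $r\in\{0,1,\dots,\infty\}$ assigns a local profile to each standard game with $N$ agents. The critic $V_i$ may depend on $N$ and on the data within distance $r$ of $i$, but not on node labels. Distance ignores edge directions. The data of a node are its pinning gain, its own cost weights, and the weights $a$ and $R$ on its incident edges.

The rule in Theorem 1 has radius zero. A rule of infinite radius sees the whole game, but gives the same critic to agents exchanged by a symmetry.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $N$ be even and sufficiently large, and let $\delta>0$. Every design rule of radius $r$ has Nash ratio at least

$$c\max\Big(\frac N{r+1},\ \sqrt N\Big)$$

on some standard game with $N$ agents, $Q_{ii}=R_{ii}=1$ and $w\le\delta$.

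*Proof.* Put $n=N/2$. Take two rings $1,\dots,n$ and $1',\dots,n'$ as in Section V, with $\sigma_1=\sigma_{1'}=s$. Join them by

$$y_1=\beta x_n+\nu^{-1}x_{1'},\qquad y_{1'}=\beta x_{n'}+\nu^{-1}x_1 .$$

Put $\gamma_{ij}=\nu^{-3}$ on every edge, and call the realization (1) $\Gamma_\nu(s)$. For fixed $s$ and large $\nu$, this game is standard with $w\le\delta$. Suppose that the rule has ratio at most $\rho$ on all such games.

By symmetry, the two rings receive the same critics. Linearize them by Lemma 1(I). Now multiply the primed states by $1/(\nu(1-\beta))$ and renormalize the primed costs. This changes neither the time constants nor the ratio. The edge into node 1 from $1'$ acquires weight $1-\beta$. The reverse edge has weight $O(\nu^{-2})$, and all $\gamma_{ij}$ are $O(\nu^{-1})$, for fixed $n$.

The rescaled games therefore converge to the game $\Gamma(s)$ of Section V whose feeder is the primed ring, with $f=1'$. Lemma 1(II) gives a linear profile of $\Gamma(s)$ with ratio at most $\rho$ and with $\tau_j=\tau_{j'}$.

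Suppose that the hypotheses of Lemma 5(II) hold for this profile. The root $\lambda\in\Delta$ is then an eigenvalue of the feeder, so $\operatorname{Re}\lambda<0$. Backward construction gives a feeder motion with $x_f=e^{\lambda t}$. Since $\lambda$ is nonreal, Lemma 4 makes its span available to every agent of the unprimed ring. Applying (6) at $-\bar\lambda\in\Delta$ gives

$$H_i\le C\sqrt\rho\qquad(1\le i\le n).\tag{11}$$

*Any radius.* Choose $s=\sqrt n$. If $\rho\le\sqrt n/2400$, then Lemma 5(I) implies the hypothesis of Lemma 5(II), and

$$H_1\ge\min(T/s,\ sT/S')\ge\frac{\sqrt n}{4\sqrt\rho}.$$

By (11), $\rho\ge c\sqrt n$. This proves the theorem when $r>\sqrt n$.

*Radius $r\le\sqrt n$.* Let $A$ be the set of unprimed nodes within distance $r+1$ of node 1. Then $|A|\le2r+3\le n/2$. The other unprimed nodes all see the same data, and these data do not involve $s$. They therefore receive a common time constant $\bar\tau_\nu$ that is independent of $s$.

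Lemma 1(II), applied with $s=1$, gives a subsequence along which $\bar\tau_\nu\to\bar\tau>0$. Now choose $s=\bar\tau\sqrt n$ and pass to a further subsequence. The limiting profile of $\Gamma(s)$ has $\tau_j=\bar\tau$ outside $A$.

We may assume $\rho\le n/1200^2$. Then $\bar\tau\ge1/(2\sqrt\rho)$ by Lemma 5(I), and

$$T'\ge n\bar\tau/2\ge600\sqrt\rho\,s .$$

So (11) holds. Moreover,

$$S\le s^2+\sum_{j\in A}\tau_j^2\le\sum_{j\in A}(\tau_j^2+\sigma_j^2).$$

Multiplying by $T/S$ gives

$$\frac{n\bar\tau}2\le T\le\sum_{j\in A}\sigma_jH_j\le C\sqrt\rho\,\big(\bar\tau\sqrt n+2r+2\big).$$

Dividing by $\bar\tau$, we obtain $n\le C\big(\sqrt{\rho n}+(r+1)\rho\big)$. Hence $\rho\ge cn/(r+1)$. ∎

**Remark 2.** Theorems 1 and 3 show that, for fixed $r$, even $N$ and $w\le1$, the best worst-case ratio is $\Theta(N)$. An explicit quadratic critic attains this order without learning.

## VII. Example

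We finish with a three-node example, which shows that the constant in Theorem 1(I) is exact.

**Theorem 4.** For every $\delta>0$, there is a standard game on the undirected three-node path, with $w\le\delta$, in which every local profile has Nash ratio at least $2-\delta$.

*Proof.* First consider the normalized game

$$y_1=y_3=0,\qquad y_2=(x_1+x_3)/2,\qquad\sigma=(1/L,\,1,\,L),\qquad\gamma=0,$$

with $L$ large. Take a linear profile of ratio $\rho\le2$. Lemma 2(III) gives $\tau_1\le4/L$ and $\tau_3\ge L/4$.

The spans of $e^{-t/\tau_1}$ and $e^{-t/\tau_3}$ are both available to agent 2, and $G_2=0$. For $z=1/\tau_1$ and for $z=1/\tau_3$, Lemma 2(II) therefore gives

$$\rho\ge\frac{(1+\tau_2^2)(1+z^2)}{(1+\tau_2z)^2}=\sec^2(\arctan z-\arctan\tau_2).$$

The two values of $\arctan z$ differ by at least $\pi/2-8/L$. One of them is thus at distance at least $\pi/4-4/L$ from $\arctan\tau_2$. Hence $\rho\ge\sec^2(\pi/4-4/L)$. Fix $L$ so that this exceeds $2-\delta$.

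Now take the undirected path with unit edge weights, $b_2=0$ and $b_1=b_3=\nu$. Choose $R_{ii}=1$, $Q_{ii}=(m_i\sigma_i)^{-2}$ and $R_{ij}=1/\nu$ on the edges. These standard games converge to the game above as $\nu\to\infty$. Lemma 1 completes the proof. ∎

## VIII. Conclusion

For scalar single integrators with weak cost coupling, local critics can guarantee a Nash ratio of essentially two on undirected graphs, and no better. On weighted digraphs, the worst-case ratio grows at least as $N^{4/9}$ for arbitrary static $C^2$ critics. It grows linearly for label-free rules of fixed radius. Adding fuzzy rules or improving the training cannot remove these losses, because the bounds hold for the whole class of critics.

For centrally tuned critics, we have not closed the gap between $N^{4/9}$ and $N$. The digraph examples use very unequal edge weights. Our lower bounds do not cover controllers with memory, critics that are nonsmooth at consensus, or feedback from signals other than $e_i$.

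## Appendix: Proof of Lemma 1

The matrix $M=I-P$ is a nonsingular M-matrix. Hence there is a positive diagonal matrix $W$ such that $WM+M^TW$ is positive definite [16, Ch. 6]. The same $W$ works for nearby $P$. In this appendix, $C$ depends only on the game and is locally uniform in its data.

We have $\varepsilon=Mx$ and $\dot\varepsilon=Mu$. The classical Persidskii-type function

$$\mathcal V=\sum_jW_{jj}\int_0^{\varepsilon_j}\kappa_j(\zeta)\,d\zeta$$

satisfies

$$\dot{\mathcal V}=-u^TWMu\le-|u|^2/C.\tag{12}$$

For a linear profile, $\mathcal V$ is a positive definite quadratic form, so (12) proves exponential stability.

Now take an admissible local profile with finite ratio $\rho$, and put $k_j=\kappa_j'(0)$. Since zero is an equilibrium, $\kappa_j(0)=0$. Integrating (12) along a converging trajectory gives $\|u\|^2\le C\mathcal V(\varepsilon(0))$. The left side is positive whenever $x(0)\ne0$. Thus $\mathcal V$ is positive definite near zero, and $k_j\ge0$.

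Start from $\varepsilon_i(0)=\alpha$ and $\varepsilon_j(0)=0$ for $j\ne i$, and let $\alpha\to0$. Then

$$\|\dot\varepsilon_i\|^2\le C\|u\|^2\le C(k_i+o(1))\alpha^2,\qquad\alpha^2\le2\|\varepsilon_i\|\,\|\dot\varepsilon_i\|.$$

By stability, $u_i=-(k_i+o(1))\varepsilon_i$ uniformly in time. Therefore

$$J_i\ge\frac{(1+\sigma_i^2k_i^2+o(1))\,\alpha^2}{C(k_i+o(1))}.$$

Let agent $i$ instead use $\tilde u_i=-\tilde\varepsilon_i$. Replace the $i$th summand of $\mathcal V$ by $W_{ii}\varepsilon_i^2/2$. The new function is still positive definite and satisfies (12). The trajectory therefore stays near zero, and $\tilde J_i\le C\alpha^2$. Comparing the two costs gives

$$1+\sigma_i^2k_i^2\le C\rho\,k_i.\tag{13}$$

So $k_i$ lies in a compact subset of $(0,\infty)$ that depends only on $\rho$ and, locally uniformly, on the game.

Against a linear profile, the best response of agent $i$ solves a linear-quadratic problem. Its own feedback stabilizes this problem. The problem is also detectable, because a mode with $u_i=\varepsilon_i=0$ is a mode of the stable closed loop. By the standard Riccati theorem, the minimum over all controls is attained by a stabilizing linear state feedback.

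Write $J_i^F$ for the cost of deviating to a linear state feedback $F$. A linear profile thus has ratio at most $\rho$ exactly when

$$J_i(x)\le\rho\,J_i^F(x)\quad\text{for all $i$, all $x$ and all stabilizing $F$}.\tag{14}$$

For (I), fix $F$ stabilizing for the linearized profile, and use it against the nonlinear profile from the initial state $\alpha x$. Both nonlinear closed loops are $C^1$ with exponentially stable linearizations. By dominated convergence, their costs divided by $\alpha^2$ tend to the corresponding linear costs. This proves (14) for the linearized profile.

For (II), inequality (13) gives a convergent subsequence with a positive limit. A feedback $F$ that is stabilizing in the limit is also stabilizing for large $\nu$. Both sides of (14) are continuous in the game data and the time constants, so (14) passes to the limit. ∎
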